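\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large A short proof of asymptotic normality\\ for the Davydov--Greselin measure of inequality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\begin{quote}
\noindent
\textbf{Abstract.} Davydov and Greselin showed that the empirical version of their inequality index is asymptotically linear, and hence asymptotically normal, when incomes have a continuous distribution and a finite moment of order $2+\delta$. We give a short elementary proof. The estimation error is written exactly as an integral of the empirical process against a kernel that has a deterministic bound. The Cauchy--Schwarz inequality and dominated convergence then finish the argument. Continuity is not needed, and the remainder tends to zero in mean. We also correct a sign in the printed weight function and a factor in the printed variance.

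\medskip
\noindent
\textit{Keywords and phrases:} income inequality, Lorenz curve, asymptotic linearity, variance estimation.
\end{quote}

\section{Introduction}

Let the incomes in a population be described by a random variable $X\ge0$ with cdf $F$, survival function $S=1-F$ and mean $\mu_F\in(0,\infty)$. With $F^{-1}(s)=\inf\{x: F(x)\ge s\}$, the absolute Lorenz curve and its dual are
\[
L(p)=\int_0^pF^{-1}(s)\,ds,\qquad M(p)=\int_{1-p}^1F^{-1}(s)\,ds,\qquad 0<p\le1 .
\]
The ratio $G(p)=L(p)/M(p)$ compares the poorest and the richest fraction $p$ of the population. Davydov and Greselin (2020) average these comparisons into the index
\begin{equation}
D_F=1-\int_0^1G(p)\,dp .
\end{equation}

The main theorem of Davydov and Greselin (2017, Theorem 3.2) represents the error of the empirical index, up to a negligible term, as a sum of i.i.d.\ variables. The difficulty lies near $p=0$, where the denominator $M(p)$ vanishes. Their proof adapts the treatment of the Zenga index by Greselin, Pasquazzi and Zitikis (2010). It first linearizes the ratio and then the integrated quantiles. This leaves four remainders, which are estimated in four lemmas by splitting the range of integration and using the Vervaat process, the convergence of empirical quantiles, and a weighted supremum bound for the uniform empirical process.

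We know of no later proof of the theorem, although its ingredients have been revisited. Wei and Zitikis (2023) and Gribkova, Wang and Zitikis (2025) bound the error made in linearizing integrated quantiles for general cdf's. For weighted integrals of this error, the former paper again refers to weighted empirical and quantile processes. The closest recent work is Beare and Kaji (2026, Lemma 2.4 and Proposition 2.6). They start, as we do, from the expression of $L$ as an integral over incomes, and they control the linearization error in $L^1(0,1)$ through the variance of the empirical cdf. That estimate is unweighted, so it does not cover the division by $M(p)$ or by its empirical version.

Our proof makes neither of the two linearizations. We keep the empirical ratio and the difference quotients of $u\mapsto\min(p,u)$ inside an exact formula, and observe that they have bounds which do not depend on the sample. One remainder is left, and no range has to be split. The separate devices are classical. Difference quotients are used in this way for $L$-statistics by Boos (1979) and Serfling (1980, Chapter 8). Concavity is exploited in a similar spirit for risk functionals by Kr\"atschmer, Schied and Z\"ahle (2015). Integrating the pointwise standard deviation $\sqrt{F(1-F)}$ is familiar from the $L^1$ theory of the empirical process (del Barrio, Gin\'e and Matr\'an, 1999). No result of these works is used below.

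Section \ref{estimators} recalls the estimators. Section \ref{main} proves the main theorem, and also recovers the other limit theorems of Davydov and Greselin (2017). Two calculus lemmas are checked in Section \ref{proofs}. Section \ref{example} justifies two corrections to the printed formulas, and Section \ref{conclusion} concludes.

\section{Estimators}
\label{estimators}

Let $X_1,X_2,\dots$ be independent copies of $X$. Write $F_n$ and $\overline X_n$ for the empirical cdf and the mean of the first $n$ of them, and define $S_n,L_n,M_n,G_n$ from $F_n$ as $S,L,M,G$ were defined from $F$. If $\overline X_n=0$ we put $G_n\equiv1$, so that $L_n=G_nM_n$ always holds. The two estimators of Davydov and Greselin are
\begin{equation}
\widehat D_n=1-\int_0^1G_n(p)\,dp,\qquad
\widetilde D_n=1-\frac1n\sum_{i=1}^nG_n(i/n).
\end{equation}

We write $a\wedge b=\min(a,b)$. By Lemma \ref{layer},
\begin{equation}
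L(p)=\int_0^\infty\big(p-p\wedge F(x)\big)\,dx,\qquad
M(p)=\int_0^\infty p\wedge S(x)\,dx,
\label{LM}
\end{equation}
and
\begin{equation}
M(p)\ge p\,\mu_F,\qquad 0\le G(p)\le1 .
\label{basic}
\end{equation}
The same relations hold for $F_n$, with $\overline X_n$ in place of $\mu_F$.

Finally, let $I=\{x: 0<F(x)<1\}$. With probability 1 we have $\ind\{X_i\le x\}=F(x)$ for all $i$ and all $x\notin I$. Integrals containing the factor $\ind\{X_i\le x\}-F(x)$, or $F_n(x)-F(x)$, will therefore be taken over $I$.

\section{Inferential results}
\label{main}

Unless we say so, $F$ is not assumed to be continuous.

\subsection{Consistency of $\widehat D_n$}

\begin{theorem}
\label{consistency}
With probability 1, $L_n\to L$ and $M_n\to M$ uniformly, $G_n(p)\to G(p)$ for every $p\in(0,1]$, and $\widehat D_n\to D_F$.
\end{theorem}

\begin{proof}
By \eqref{LM}, both $|L_n(p)-L(p)|$ and $|M_n(p)-M(p)|$ are at most
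\[
\int_0^\infty|S_n-S|\,dx=\overline X_n-\mu_F+2\int_0^\infty(S-S_n)_+\,dx .
\]
This tends to 0 a.s., by the strong law, the Glivenko--Cantelli theorem and the domination $(S-S_n)_+\le S$. The other two claims follow because $M(p)>0$ and $0\le G_n\le1$.
\end{proof}

\subsection{Asymptotic normality of $\widehat D_n$}

\begin{theorem}
\label{mainthm}
Suppose that $\E X^{2+\delta}<\infty$ for some $\delta>0$. Then
\begin{equation}
\sqrt n\,\big(\widehat D_n-D_F\big)=\frac1{\sqrt n}\sum_{i=1}^nh(X_i)+R_n,\qquad \E|R_n|\to0,
\label{linear}
\end{equation}
and in particular $R_n=o_{\mathbf P}(1)$. Here
\[
h(z)=\int_I\big[\ind\{z\le x\}-F(x)\big]\,\omega\big(F(x)\big)\,dx,
\]
and $\omega=\omega_1-\omega_2$, where
\begin{equation}
\omega_1(t)=\int_t^1\frac{dp}{M(p)},\qquad
\omega_2(t)=\int_{1-t}^1\frac{L(p)}{M(p)^2}\,dp .
\label{omega}
\end{equation}
\end{theorem}

\begin{corollary}
\label{clt}
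Under the same assumption, $\sqrt n\,(\widehat D_n-D_F)\Longrightarrow\mathcal N(0,\sigma_F^2)$, where
\begin{equation}
\sigma_F^2=\int_I\int_I\big[F(x\wedge y)-F(x)F(y)\big]\,\omega\big(F(x)\big)\,\omega\big(F(y)\big)\,dx\,dy<\infty .
\label{sigma}
\end{equation}
\end{corollary}

The statement printed in Davydov and Greselin (2017) has $\omega_1+\omega_2$. This is a slip: their own expansion (3.10) gives $\omega_1-\omega_2$, and Section \ref{example} shows that the plus sign is impossible.

Fix $\gamma\in(0,1/2)$ so small that $(2+\delta)(1/2-\gamma)>1$. Markov's inequality gives
\begin{equation}
\int_0^\infty S(x)^{1/2-\gamma}\,dx<\infty .
\label{tail}
\end{equation}
By \eqref{basic} and the inequality $\int_u^1dp/p\le u^{-\gamma}/\gamma$, we also have
\begin{equation}
|\omega(t)|\le\max\{\omega_1(t),\omega_2(t)\}\le\frac{[t(1-t)]^{-\gamma}}{\gamma\,\mu_F},\qquad 0<t<1 .
\label{omegabound}
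\end{equation}
Thus $\int_I\sqrt{FS}\,|\omega(F)|\,dx<\infty$. By Minkowski's inequality and Fubini's theorem, $h(X)$ is well defined, centered, and has the finite variance \eqref{sigma}. The corollary is then a consequence of \eqref{linear} and the classical central limit theorem.

\begin{proof}[Proof of Theorem \ref{mainthm}]
Put $e_n(x)=\sqrt n\,\big(F_n(x)-F(x)\big)$, so that $\E\,e_n(x)^2=F(x)S(x)$. Let $k_p(u,v)$ be the slope of the function $p\wedge\cdot$ between $u$ and $v$, with $k_p(u,u)=\ind\{u<p\}$. By Lemma \ref{slope},
\begin{equation}
p\wedge v-p\wedge u=(v-u)\,k_p(u,v),\qquad 0\le k_p(u,v)\le1\wedge\frac pu\le\Big(\frac pu\Big)^{\gamma}.
\label{k}
\end{equation}
The point is that this bound does not involve $v$.

\medskip
\textit{Step 1: an exact formula.} Since $L_n=G_nM_n$,
\[
G-G_n=\frac{(L-L_n)+G_n\,(M_n-M)}{M}.
\]
Insert \eqref{LM}, apply the identity in \eqref{k}, and integrate over $p$. This gives
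\begin{equation}
\sqrt n\,\big(\widehat D_n-D_F\big)=\int_0^1\!\!\int_Ie_n(x)\,K_n(x,p)\,dx\,dp,
\label{exact}
\end{equation}
where
\[
K_n(x,p)=\frac{k_p\big(F(x),F_n(x)\big)-G_n(p)\,k_p\big(S(x),S_n(x)\big)}{M(p)} .
\]
Replacing $F_n$ by $F$ in this kernel, we obtain
\[
K(x,p)=\frac{\ind\{F(x)<p\}-G(p)\,\ind\{S(x)<p\}}{M(p)},\qquad
\int_0^1K(x,p)\,dp=\omega\big(F(x)\big).
\]
By \eqref{basic} and \eqref{k}, the numerator of each kernel is a difference of two numbers lying between $0$ and $p^\gamma[F(x)S(x)]^{-\gamma}$, and the denominator is at least $p\,\mu_F$. Hence
\begin{equation}
|K_n(x,p)|,\ |K(x,p)|\ \le\ B(x,p):=\frac{p^{\gamma-1}}{\mu_F\,[F(x)S(x)]^{\gamma}} .
\label{envelope}
\end{equation}
By \eqref{tail}, the function $\sqrt{FS}\,B$ is integrable on $I\times(0,1)$. So is $|e_n|B$, almost surely, and Fubini's theorem yields
\begin{equation}
\frac1{\sqrt n}\sum_{i=1}^nh(X_i)=\int_Ie_n(x)\,\omega\big(F(x)\big)\,dx=\int_0^1\!\!\int_Ie_n(x)\,K(x,p)\,dx\,dp .
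\label{sum}
\end{equation}

\textit{Step 2: passage to the limit.} Subtract \eqref{sum} from \eqref{exact}. By the Cauchy--Schwarz inequality,
\begin{equation}
\E|R_n|\le\int_0^1\!\!\int_I\sqrt{F(x)S(x)}\,\Big(\E\big|K_n(x,p)-K(x,p)\big|^2\Big)^{1/2}dx\,dp .
\label{cs}
\end{equation}
Fix $(x,p)$ with $p\ne F(x)$ and $p\ne S(x)$, which excludes only a Lebesgue null set. Almost surely $F_n(x)\to F(x)$ and, by Theorem \ref{consistency}, $G_n(p)\to G(p)$. Since $p\wedge\cdot$ is affine near $F(x)$ and near $S(x)$, it follows that $K_n(x,p)\to K(x,p)$ a.s. By \eqref{envelope}, the convergence also holds in mean square. The integrand in \eqref{cs} therefore tends to 0 almost everywhere, and it is dominated by the integrable function $2\sqrt{FS}\,B$. Hence $\E|R_n|\to0$.
\end{proof}

\subsection{The empirical variance and the second estimator}

Let $\sigma_n^2$ be the value of \eqref{sigma} for the cdf $F_n$. Its weight function, denoted by $\widehat\omega_n$, is built from $L_n$ and $M_n$. We put $\sigma_n^2=0$ if all the observations coincide.

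\begin{theorem}
\label{variance}
If $\E X^{2+\delta}<\infty$ for some $\delta>0$, then $\sigma_n^2\to\sigma_F^2$ a.s.
\end{theorem}

\begin{proof}
All the statements below hold with probability 1. The set $\{0<F_n<1\}$ is contained in $I$, and we extend the integrand of $\sigma_n^2$ by zero to $I\times I$. For $x\in I$ we have $F_n(x)\to F(x)\in(0,1)$, so the lower limits of integration in \eqref{omega} stay away from 0. Theorem \ref{consistency} then gives $\widehat\omega_n(F_n(x))\to\omega(F(x))$, and the integrand of $\sigma_n^2$ converges pointwise to that of $\sigma_F^2$.

A covariance is bounded in modulus by the product of the standard deviations. Together with \eqref{omegabound} for $F_n$, this bounds the modulus of the integrand by
\[
(\gamma\,\overline X_n)^{-2}\,\big[S_n(x)S_n(y)\big]^{1/2-\gamma}.
\]
By the strong law, $\overline X_n\to\mu_F$ and $C=\sup_nn^{-1}\sum_{i\le n}X_i^{2+\delta}$ is finite. Markov's inequality gives $S_n(x)\le1\wedge Cx^{-2-\delta}$ for all $n$, so dominated convergence applies.
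\end{proof}

The two estimators can be compared without any probabilistic argument.

\begin{theorem}
\label{equivalence}
For every sample, $0\le\widehat D_n-\widetilde D_n\le1/n$.
\end{theorem}

\begin{corollary}
Theorem \ref{mainthm} and Corollary \ref{clt} remain true for $\widetilde D_n$. If in addition $\sigma_F>0$, then both $\sqrt n\,(\widehat D_n-D_F)/\sigma_n$ and $\sqrt n\,(\widetilde D_n-D_F)/\sigma_n$ converge in distribution to $\mathcal N(0,1)$.
\end{corollary}

The corollary follows from Theorems \ref{variance} and \ref{equivalence} and Slutsky's lemma.

\begin{proof}[Proof of Theorem \ref{equivalence}]
By Lemma \ref{layer}, $G_n$ is nondecreasing with values in $[0,1]$. Its right Riemann sum with mesh $1/n$ therefore exceeds its integral by an amount between $0$ and $1/n$.
\end{proof}

\section{Proofs of the lemmas}
\label{proofs}

\begin{lemma}
\label{layer}
For every cdf $F$ on $[0,\infty)$ with finite mean, \eqref{LM} holds. If the mean is positive, then \eqref{basic} holds and $G$ is nondecreasing.
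\end{lemma}

\begin{proof}
For $0<s<1$, the inequalities $x<F^{-1}(s)$ and $F(x)<s$ are equivalent, so $F^{-1}(s)=\int_0^\infty\ind\{F(x)<s\}\,dx$. Integrating over $s\in(0,p)$ and over $s\in(1-p,1)$ gives \eqref{LM}. Since $F^{-1}$ is nondecreasing, the average $L(p)/p$ is nondecreasing and the average $M(p)/p$ is nonincreasing. Both equal $\mu_F$ at $p=1$, and the remaining claims follow.
\end{proof}

\begin{lemma}
\label{slope}
The relations \eqref{k} hold for all $p,u,\gamma\in(0,1)$ and $v\in[0,1]$.
\end{lemma}

\begin{proof}
The identity is the definition of the slope. A slope is an average of the derivative, so
\[
k_p(u,v)=\int_0^1\ind\{tu+(1-t)v<p\}\,dt\le\int_0^1\ind\{tu<p\}\,dt=1\wedge\frac pu .
\]
Finally, $1\wedge a\le a^\gamma$ for all $a>0$.
\end{proof}

\section{The corrected formulas and an example}
\label{example}

Suppose that $F$ is not a point mass and has a finite moment of order $2+\delta$. If \eqref{linear} also held for the weight $\omega_1+\omega_2$, with a remainder $o_{\mathbf P}(1)$, then subtraction would give $n^{-1/2}\sum_{i\le n}h_2(X_i)=o_{\mathbf P}(1)$, where $h_2$ is defined as $h$ with $\omega_2$ in place of $\omega$. The variable $h_2(X)$ is centered, and its variance is given by \eqref{sigma} with the same substitution. This variance is finite by \eqref{omegabound}. It is positive because $I$ has positive length and the integrand is positive on $I\times I$. This contradicts the central limit theorem, so the minus sign is necessary.

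By symmetry, \eqref{sigma} can be written as
\[
\sigma_F^2=2\iint_{x,y\in I,\ x<y}F(x)\,\omega\big(F(x)\big)\,S(y)\,\omega\big(F(y)\big)\,dx\,dy .
\]
The factor 2 is missing from Corollary 3.3 of Davydov and Greselin (2017), and from their empirical variance.

Both formulas can be checked by hand on a population with two classes. Let $\Prob(X=0)=q\in(1/2,1)$ and $\Prob(X=1)=1-q$. Then $L(p)=(p-q)_+$, $M(p)=p\wedge(1-q)$ and $D_F=(1+q)/2$. Whenever the sample proportion $q_n$ of zeros lies in $(1/2,1)$, we have exactly
\[
\widehat D_n-D_F=\tfrac12\,(q_n-q),
\]
so the asymptotic variance is $q(1-q)/4$. On the other hand, $I=[0,1)$, $\omega_1(q)=1$ and $\omega_2(q)=1/2$. Hence $h(X)=\frac12(\ind\{X=0\}-q)$ and $\sigma_F^2=q(1-q)/4$, in agreement with the direct computation.

\section{Concluding remarks}
\label{conclusion}

The asymptotic representation of $\widehat D_n$ rests on two bounds that hold for every sample: the ratio $G_n$ lies in $[0,1]$, and a chord of $p\wedge\cdot$ starting at $u$ has slope at most $1\wedge(p/u)$. They make the singularity at $p=0$ integrable before any limit is taken. After that, laws of large numbers and the variance of a binomial variable are the only probabilistic facts required.

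The proof of Theorem \ref{mainthm} uses the moment of order $2+\delta$ only to make $\sqrt{FS}\,B$ integrable. If we keep the sharper bound in \eqref{k}, we may take $B=\big(1\wedge\frac{p}{FS}\big)/(p\,\mu_F)$, whose integral over $p$ is $\mu_F^{-1}\log\frac{e}{FS}$. The same proof therefore gives Theorem \ref{mainthm} and Corollary \ref{clt} under the weaker condition $\int_I\sqrt{FS}\,\log\frac{e}{FS}\,dx<\infty$.

\section*{References}

\def\hang{\hangindent=\parindent\noindent}

\hang
Beare B. K., Kaji T. 2026.
The integrated quantile process under heavy tails, arXiv:2612.17959.

\hang
Boos D. D. 1979.
A differential for $L$-statistics, \textit{Annals of Statistics}, 7, 955--959.

\hang
Davydov Yu., Greselin F. 2017.
Inferential results for a new measure of inequality, arXiv:1706.05576. (The numbering and the corrections above refer to the version of June 2017.)

\hang
Davydov Yu., Greselin F. 2020.
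Comparisons between poorest and richest to measure inequality, \textit{Sociological Methods \& Research}, 49, 526--561.

\hang
del Barrio E., Gin\'e E., Matr\'an C. 1999.
Central limit theorems for the Wasserstein distance between the empirical and the true distributions, \textit{Annals of Probability}, 27, 1009--1071.

\hang
Greselin F., Pasquazzi L., Zitikis R. 2010.
Zenga's new index of economic inequality, its estimation, and an analysis of incomes in Italy, \textit{Journal of Probability and Statistics}, DOI:10.1155/2010/718905.

\hang
Gribkova N., Wang M., Zitikis R. 2025.
Fundamentals of non-parametric statistical inference for integrated quantiles, arXiv:2501.17722.

\hang
Kr\"atschmer V., Schied A., Z\"ahle H. 2015.
Quasi-Hadamard differentiability of general risk functionals and its application, \textit{Statistics \& Risk Modeling}, 32, 25--47; arXiv:1401.3167.

\hang
Serfling R. J. 1980.
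\textit{Approximation Theorems of Mathematical Statistics}. Wiley, New York.

\hang
Wei Y., Zitikis R. 2023.
Assessing the difference between integrated quantiles and integrated cumulative distribution functions, \textit{Insurance: Mathematics and Economics}, 111, 163--172; arXiv:2210.16880.

\end{document}
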